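# When Reward Weighting Causes Overoptimization: Sharp Thresholds in the Single-Index Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Weighting a reward model's training loss toward high rewards is meant to protect the policy that later optimizes it. Higuchi et al. (2026) bound the value gap of this procedure in a Gaussian single-index model, up to a coverage factor that depends on the fitted reward. We determine when that factor is bounded. Let the activation have degree $q$, let the reward have a unique maximum of order $2p<q$, and let $\beta$ be the temperature. The critical prediction error is $\beta^{q/(2p)}$. Below it, the coverage factor tends to one and the learning term of the value gap has a parametric rate. Above it, weighted least squares loses a constant amount of reward with limiting probability one half, for every such reward, even with exact features. We also construct rewards for which no ridge penalty and no deployment temperature prevents a constant loss. This yields sharp thresholds for sample size, regularization and feature accuracy. For a quadratic maximum, label weighting needs $\beta^{-(q-1/2)}$ samples in the worst case with the best penalty, and $\beta^{-(2q+3/2)}$ with the previously prescribed penalty. Unweighted fitting has a vanishing gap with any diverging sample size.

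## 1 Introduction

KL-regularized optimization of a reward $r$ produces the policy
$$\pi(dx)\propto e^{r(x)/\beta}\,\pi_{\rm ref}(dx).$$
This suggests fitting the reward with matching exponential weights. Higuchi et al. [1] analyze the idea for a two-layer network and data
$$x\sim\mathcal N(0,I_d),\qquad y=\sigma^*(\langle\theta^*,x\rangle)+\zeta .$$
Once the first layer has recovered $\theta^*$, they fit the readout by weighted ridge regression on $n$ samples. For weights $e^{y/\beta}$, the statistical term in their value-gap bound is
$$\mathcal D\cdot\beta^{-(5+\alpha)/4}\,n^{-1/4},\qquad \alpha=\frac1{2p},$$
where $2p$ is the order of the maximum of $\sigma^*$. The coverage factor $\mathcal D$ depends on the fitted reward. Their rule for choosing $\beta$ assumes a deterministic envelope for it.

How far the bound can be improved therefore depends on $\mathcal D$. We show that $\mathcal D$ is governed by the activation degree $q$, which is absent from the displayed exponent. The weights confine the fit to a window of width $h=\beta^\alpha$ around the maximizer, while the policy searches the whole domain. A polynomial error of size $\mathcal E$ in the window can have size $\mathcal E/h^q$ outside it. Our contributions are as follows.

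- **A Sharp Transition for Every Link with a Unique Maximizer.** If $\mathcal E\ll h^q$, then $\mathcal D\to1$, and the statistical term for label-weighted least squares improves to $\beta^{(1-\alpha)/2}n^{-1/2}$ (Theorem 4.1). If $q>2p$ and the statistical error is much larger than $h^q$, then with limiting probability $1/2$ the policy moves to the truncation boundary and $\mathcal D\ge e^{c/\beta}$ (Theorem 4.2).

- **A Lower Bound for Every Ridge Penalty.** For every activation of degree $q>2p$, we construct a link on which the same threshold holds even for a penalty chosen by an oracle. On this link, feature error alone can cause a constant gap, however large $n$ is (Theorem 5.1).

- **Exact Exponents for the Prescribed Estimator.** With the penalty of [1], the worst-case sample exponent for label weighting is $(4q+1)\alpha+1$ when $q>2p$. This expression reduces to the exponent $5+\alpha$ above only at $q=2p$ (Corollary 5.2).

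These results are consistent with the theorems of [1]. They show that the coverage factor there cannot be replaced by any power of $1/\beta$ that is independent of $q$.

## 2 Related Work

**Reward Overoptimization.** Gao et al. [2] measure overoptimization empirically, and Aouad et al. [3] give joint scaling laws in data and divergence budget. Zhu et al. [4] show that optimizing a maximum-likelihood reward can fail where a pessimistic method succeeds. Fluri et al. [5] prove that poor coverage permits reward models with small error and large regret, also under regularization. Their reward models are chosen adversarially. Ours are the outputs of a specified estimator, on data from which unweighted regression succeeds. Bastani et al. [6] show that ridge bias can produce a winner's curse in a well-specified linear model.

**Importance Weighting.** Ackermann et al. [7] use importance weights to retrain reward models. It is known that well-specified models do not need such weights for prediction [8, 9]. In our lower bounds, weighting can destroy the induced policy even though prediction under the target policy is accurate.

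**Local Polynomials and Flat Limits.** Three tools come from other areas. The rescaling in Appendix A is standard for local polynomial regression [10]. Lemma C.3 adapts the spectral theory of graded matrices [11] and of kernels in the flat limit [12]. The idea that input perturbations act as a quadratic penalty appears in Bishop [13]. We prove the versions that we need.

## 3 Problem Setup

**Model.** We use the second-stage setting of [1], writing $\beta$ and $n$ for their $\beta_2$ and $T_2$. Samples are independent, with
$$x\sim\pi_{\rm ref}=\mathcal N(0,I_d),\qquad y=r^*(x)+\zeta,\qquad r^*(x)=\sigma^*(u),\qquad u=\langle\theta^*,x\rangle,$$
where $|\theta^*|=1$ and $\zeta\sim{\rm Unif}[-\tau,\tau]$ is independent of $x$. The link $\sigma^*$ is a nonconstant upper-bounded polynomial. We assume that it has a unique maximizer $u^*$, with
$$\sigma^*(u^*+t)=B_*-c_*t^{2p}+O(|t|^{2p+1}),\qquad c_*>0 .$$

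The student is
$$r_a(x)=\frac1N\sum_{j=1}^Na_j\,\sigma(\langle w_j,x\rangle+b_j),$$
where $\sigma$ is an upper-bounded polynomial of degree $q\ge\deg\sigma^*$. Thus $q$ is even and $q\ge2p$. The unit vectors $w_j$ are frozen. At least $q+1$ neurons with distinct biases satisfy $\langle w_j,\theta^*\rangle\ge1-\varepsilon$, and the other directions are arbitrary. Put
$$S={\rm span}\{\theta^*,w_1,\dots,w_N\},\qquad B_R=\{x:|P_Sx|\le R\},\qquad R>|u^*|+1 .$$

**Estimators.** The fit $\hat r=r_{\hat a}$ minimizes
$$\frac1n\sum_{i=1}^nW(x_i,y_i)\,(y_i-r_a(x_i))^2+\lambda|a|^2,\qquad\lambda\ge0 .$$
*Label weighting* uses $W=\mathbf 1_{B_R}e^{y/\beta}$. *Exact-proxy weighting* uses $W=\mathbf 1_{B_R}e^{r^*/\beta}$, which is the surrogate scheme of [1] with an error-free surrogate. Results apply to both schemes unless stated otherwise.

**Value gap and coverage.** The policy of a reward $r$ is proportional to $\mathbf 1_{B_R}e^{r/\beta}\pi_{\rm ref}$. For $\vartheta\in[0,1]$, let $\pi_\vartheta$ be the policy of $r^*+\vartheta(\hat r-r^*)$. Define
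$$T=\mathbb E_{\pi_0}r^*-\mathbb E_{\pi_1}r^*,\qquad 
\mathcal D=\int_0^1\Big\|\frac{d\pi_\vartheta}{d\pi_0}\Big\|_{L^2(\pi_0)}d\vartheta .$$
These are the learning term and coverage factor of [1]. When the target temperature is $\beta$, their full value gap is $T+O(\beta)$ [1, Proposition 5.1].

**Scales.** Set $\alpha=1/(2p)$, $h=\beta^\alpha$, and
$$\eta^2=\begin{cases}\beta/(nh)&\text{label weighting},\\ 1/(nh)&\text{exact-proxy weighting},\end{cases}
\qquad \rho=\frac{\lambda}{\mathbb EW},\qquad \mathcal E=\eta+\sqrt{\varepsilon+\rho}.$$

All limits are along a sequence $\beta\to0$. The link, activation, biases, $N$, $R$ and $\tau$ are fixed, and constants may depend on them. The quantities $n,\lambda,\varepsilon,d$ and $w_j$ may vary. We write $a\ll b$ for $a/b\to0$, and $\|\cdot\|_\infty$ for the supremum norm on $B_R$.

For the two schemes above, we assume throughout that
$$\eta\ll\beta.\tag{1}$$
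This means $n\gg\beta^{-(1+\alpha)}$ and $n\gg\beta^{-(2+\alpha)}$, respectively. It holds whenever the statistical terms in [1] are bounded.

## 4 A Sharp Transition for Weighted Fitting

We first remove the coverage assumption when the error is small enough.

**Theorem 4.1 (Coverage below the critical error).** If $\mathcal E\ll h^q$, then $\mathcal D\to1$ in probability and $|T|=O_P(\mathcal E)$.

The next result shows that the scale $h^q$ is necessary. Put $\Delta_R=B_*-\max\{\sigma^*(R),\sigma^*(-R)\}>0$.

**Theorem 4.2 (Collapse above the critical error).** Suppose that $q>2p$ and $\sqrt{\varepsilon+\rho}\ll h^q\ll\eta$. Then
$$\inf_{c\in\mathbb R}\|\hat r-r^*-c\|_{L^2(\pi_0)}=o_P(\beta).$$
Nevertheless, there are a constant $c>0$ and events $\Omega$ with $\mathbb P(\Omega)\to1/2$ such that:

1. on $\Omega$, $T\ge\Delta_R-o_P(1)$, and $\mathcal D\ge e^{c/\beta}$ outside an event of vanishing probability;
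2. on $\Omega^c$, $T=o_P(\beta)$.

Since $\Delta_R\to\infty$ with $R$, the collapsed policy is worse than the reference policy when $R$ is large. The simplest instance is $\sigma^*(u)=-u^2$ and $\sigma(u)=-u^4$, with exact features and $\lambda=0$. Its transition is at $n\asymp\beta^{-7/2}$ for label weighting and at $n\asymp\beta^{-9/2}$ for an exact proxy.

The weighting is responsible for this failure. With a misplaced proxy, the failure probability below the corresponding sample threshold tends to one.

**Proposition 4.3 (No weights, and misplaced weights).** Assumption (1) is not needed here.

1. If $W=\mathbf 1_{B_R}$, $n\to\infty$ and $\varepsilon,\lambda\to0$, then $T\to0$ in probability.
2. Let all $w_j=\theta^*$, $\lambda=0$ and $W=\mathbf 1_{B_R}e^{f_0(u)/\beta}$, where $f_0$ is a fixed polynomial. Suppose that $f_0(v)-f_0(u)\asymp|u-v|^k$ on $[-R,R]$ for some $v\in[-R,R]\setminus\{u^*\}$. Put $h_0=\beta^{1/k}$. If $n\gg h_0^{-(2q+1)}$, then $T\to0$ in probability. If $h_0^{-1}\ll n\ll h_0^{-(2q+1)}$, then $\mathbb P(T\ge c)\to1$ for some $c>0$.

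In part 2, the proxy factor $\mathcal C_{0,R}(\beta)$ of [1, Theorem 5.4] has order $1/h_0$. The sample threshold is therefore $\mathcal C_{0,R}(\beta)^{2q+1}$. The proofs for this section are in Appendix B.

## 5 Regularization and Feature Error

### 5.1 A lower bound for every penalty

A ridge penalty suppresses the noisy coefficient behind Theorem 4.2. It does so by retaining only the first few Taylor coefficients of the reward and completing them to a polynomial of minimum norm. We construct a link for which every such incomplete reconstruction prefers a wrong point.

**Theorem 5.1 (No penalty removes the threshold).** Fix $p\ge1$, an upper-bounded activation of degree $q>2p$, a number $C_b>0$, and either weighting scheme. There is a link of degree $q$, with a unique maximum of order $2p$, that has the following property. Draw the biases independently from ${\rm Unif}[-C_b,C_b]$. With probability tending to one as $N\to\infty$, the biases are such that, for every $R>|u^*|+1$, there is $c>0$ for which both statements below hold.

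**(a) Too few samples.** Let all $w_j=\theta^*$ and $\eta\gg h^q$. For every deterministic sequence of penalties,
$$\liminf_{\beta\to0}\mathbb P(T\ge c)\ge0.49 .$$
Moreover,
$$\liminf_{\beta\to0}\mathbb P\big(T\ge c\text{ for all }\lambda\ge0\big)>0 .$$

**(b) Too much bias.** Let $d\ge N+1$, $\varepsilon\to0$ and $\sqrt{\varepsilon+\rho}\gg h^q+\eta$. There are directions with $\langle w_j,\theta^*\rangle\ge1-\varepsilon$ for all $j$ such that $\mathbb P(T\ge c)\to1$.

Both statements remain true if $\hat r$ is deployed at any other temperature, even a data-dependent one. For $p=1$, the maximizer $u^*$ can be prescribed arbitrarily outside a finite set.

If $\mathcal E\gg h^q$, every subsequence has a further subsequence covered by (a) or (b). The condition of Theorem 4.1 is thus sharp in the worst case in each of its three components. In particular, the critical feature accuracy is $\varepsilon\asymp\beta^{q/p}$. The proof is in Appendix C, which also shows that (a) persists if $N\to\infty$ as $\beta\to0$.

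### 5.2 Sample thresholds and admissible temperatures

At a fixed confidence level, the penalties prescribed in [1] give $\rho\asymp\eta/\beta$ for label weighting and $\rho\asymp\eta$ for an exact proxy (Appendix D). The table lists exponents $\gamma$ in $n\asymp\beta^{-\gamma}$. The last two rows are sharp worst-case thresholds for $q>2p$.

| | Label weighting | Exact proxy |
|---|---|---|
| Statistical term of [1] with $\mathcal D$ omitted | $5+\alpha$ | $4+\alpha$ |
| Zero penalty, or best penalty | $(2q+1)\alpha-1$ | $(2q+1)\alpha$ |
| Penalty prescribed in [1] | $(4q+1)\alpha+1$ | $(4q+1)\alpha$ |

The second row follows from Theorems 4.1, 4.2 and 5.1(a). The third is the following statement.

**Corollary 5.2 (The prescribed estimator).** Use the penalty of [1], and let $\gamma$ be the corresponding entry in the last row.

1. If $n\gg\beta^{-\gamma}$ and $\varepsilon\ll\beta^{q/p}$, then $\mathcal D\to1$ in probability and $T=o_P(\beta)$.
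2. If $q>2p$ and $n\ll\beta^{-\gamma}$, take the instance of Theorem 5.1 with all $w_j=\theta^*$. Then $T\ge c$ and $\mathcal D\ge e^{c/\beta}$ with probability tending to one.

For example, take label weighting with $p=1$ and $q=4$. Throughout the range $\beta^{-11/2}\ll n\ll\beta^{-19/2}$, the statistical factor multiplying $\mathcal D$ in [1] tends to zero, while the value gap stays bounded away from zero. For general $q$ and $p=1$, the critical temperature of this estimator is $n^{-2/(4q+3)}$. A constant coverage envelope would suggest $n^{-2/11}$.

## 6 Conclusion and Discussion

Exponential weighting turns reward fitting into an extrapolation problem whose difficulty grows with the degree of the student. We identified the critical error, proved coverage below it, and showed that tuning the penalty cannot improve it in the worst case.

The lower bounds concern weighted ridge fitting, and Proposition 4.3 shows that other estimators avoid them. They are asymptotic and assume (1) and a unique maximizer. Theorem 4.2 holds for every such link with $2p<q$. Theorem 5.1 uses a constructed link and the architecture of [1], which has no unpenalized intercept. Its first layers satisfy the recovery hypothesis of [1], but we do not claim that SGD produces them. We do not treat multiple maximizers or repeated refitting of the proxy.

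## A Local form of the weighted fit

It suffices to prove each limit statement along a further subsequence of an arbitrary subsequence. We may therefore assume that $\dim S\le N+1$ is constant.

Write $t=u-u^*$ and $s=t/h$. Let $z$ be orthonormal coordinates on $S\cap(\theta^*)^\perp$. Uniqueness of the maximizer and compactness give
$$c\,s^{2p}\le(B_*-r^*)/\beta\le C\,s^{2p}\quad\text{on }B_R.\tag{2}$$
Under $\pi_0$, the density of $(s,z)$ is consequently at most $Ce^{-cs^{2p}}\mathbf 1\{|z|\le R\}$. It converges almost everywhere to that of
$$\mu(ds,dz)\propto e^{-c_*s^{2p}}e^{-|z|^2/2}\,\mathbf 1\{|z|^2\le R^2-(u^*)^2\}\,ds\,dz .$$
In particular, $\mathbb E_{\pi_0}r^*\to B_*$. Also, for each fixed $\delta>0$ and small $\beta$,
$$\pi_0(|t|\ge\delta)\le e^{-c_\delta/\beta}.\tag{3}$$

Let $\psi$ be the vector of monomials of degree at most $q$ in $(s,z)$. For a polynomial $f$ of degree at most $q$ on $S$, write $f=[f]^\top\psi$ and $\|f\|_h=|[f]|$. For $h\le1$,
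$$\|f\|_h\le C\|f\|_\infty,\qquad |f|\le C\|f\|_h(1+|s|^q)\quad\text{on }B_R.\tag{4}$$
The first inequality follows from equivalence of norms in the unscaled variables $(t,z)$.

For label weighting, put $m=\mathbb E[\zeta e^{\zeta/\beta}]/\mathbb E e^{\zeta/\beta}$. For proxy weighting, put $m=0$. Then $m\to m_0$, where $m_0=\tau$ or $0$, respectively. Let $g=r^*+m$ and define
$$\hat\Gamma=\frac{\sum_iW_i\,\psi(x_i)\psi(x_i)^\top}{n\,\mathbb EW},\qquad 
V=\frac{\sum_iW_i\,(\zeta_i-m)\,\psi(x_i)}{\eta\,n\,\mathbb EW}.$$

**Lemma A.1 (Local limit).** We have $\hat\Gamma\to\Gamma:=\mathbb E_\mu\psi\psi^\top\succ0$ in probability, and $V\Rightarrow\mathcal N(0,\Sigma)$ with $\Sigma\succ0$.

*Proof.* Up to a constant that cancels, $W=W_xW_\zeta$, where $W_x=\mathbf 1_{B_R}e^{(r^*-B_*)/\beta}$ and $W_\zeta$ is $e^{(\zeta-\tau)/\beta}$ or $1$. By (2) and dominated convergence, for every $j\ge1$ and fixed polynomial $Q$,
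$$h^{-1}\mathbb E[W_x^jQ(s,z)]\to C_0\,\mathbb E_\mu\big[e^{-(j-1)c_*s^{2p}}Q\big],\qquad C_0>0 .$$
For label weighting, substitute $v=(\tau-\zeta)/\beta$. This gives $(\tau-m)/\beta\to1$ and
$$\beta^{-(l+1)}\,\mathbb E[W_\zeta^j(\zeta-m)^l]\to\frac1{2\tau}\int_0^\infty e^{-jv}(1-v)^l\,dv .$$

Put $M=nh\beta$ for label weighting and $M=nh$ for proxy weighting. By (1), $M\to\infty$. The displayed limits show that $\mathbb E\hat\Gamma\to\Gamma$ and that each entry of $\hat\Gamma$ has variance $O(1/M)$.

The summands of $V$ are centered by the choice of $m$. Their covariances sum to a matrix converging to a positive multiple of $\mathbb E_\mu[e^{-c_*s^{2p}}\psi\psi^\top]$. Their fourth moments sum to $O(1/M)$, so Lyapunov's theorem applies. Both limiting matrices are positive definite because $\mu$ has positive density on an open set. ∎

Define $\Phi$ by $[r_a]=\Phi a$. After division by $\mathbb EW$ and removal of a constant, the objective is
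$$J(a)=[r_a-g]^\top\hat\Gamma\,[r_a-g]-2\eta V^\top[r_a-g]+\rho|a|^2.\tag{5}$$
We work on the event $\hat\Gamma\succ0$, whose probability tends to one. On it, $\hat r$ is unique.

**Lemma A.2 (Linear expansion).** The deterministic symmetric matrices $A=\Phi(\Phi^\top\Gamma\Phi+\rho I)^+\Phi^\top$ are bounded, and
$$[\hat r-g]=\eta AV+o_P(\eta)+O_P(\sqrt{\varepsilon+\rho}).$$
If $\iota=[s^q]$, then $|A\Gamma\iota-\iota|=O(h^{-q}\sqrt{\varepsilon+\rho})$.

*Proof.* Define $\hat A$ in the same way from $\hat\Gamma$. By (5), $[\hat r]=\hat A(\hat\Gamma[g]+\eta V)$. A singular value decomposition of $\Gamma^{1/2}\Phi$ gives $0\preceq A\preceq\Gamma^{-1}$, and likewise $0\preceq\hat A\preceq\hat\Gamma^{-1}$. The resolvent identity on $(\ker\Phi)^\perp$ gives
$$\hat A-A=\hat A(\Gamma-\hat\Gamma)A=o_P(1).$$

Any $q+1$ distinct translates of $\sigma$ form a basis of the univariate polynomials of degree at most $q$. Indeed, they are obtained from the basis $(\sigma^{(k)}/k!)_{k\le q}$ by a Vandermonde matrix. The recovered neurons satisfy $|w_j-\theta^*|\le\sqrt{2\varepsilon}$. Hence every such polynomial $f(u)$ with bounded coefficients has a comparator $a$ with
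$$|a|=O(1),\qquad\|r_a-f\|_\infty=O(\sqrt\varepsilon).$$
The vector $\hat A\hat\Gamma[f]$ is the ridge fit to the noiseless target $f$. Comparing objectives and using (4) gives
$$|\hat A\hat\Gamma[f]-[f]|=O_P(\sqrt{\varepsilon+\rho}).$$
The same bound holds deterministically for $A\Gamma$. Apply these bounds to $f=g$ and to $f=t^q$, for which $[f]=h^q\iota$. ∎

**Lemma A.3 (Concentration).** Suppose that $r=L\,(f(u)+o(1))$ uniformly on $B_R$, where $f$ is fixed and continuous and $L/\beta\to\infty$. Under the policy of $r$, the coordinate $u$ concentrates on the maximizers of $f$ in $[-R,R]$.

*Proof.* For fixed $\delta>0$ and small $\beta$, the mass of $\{f\le\max f-4\delta\}$ is at most
$$\frac{e^{-\delta L/\beta}}{\pi_{\rm ref}(B_R\cap\{f\ge\max f-\delta\})}.$$
The denominator is a positive constant. ∎

## B Proofs of the transition

**Proof of Theorem 4.1.** Put $F=\hat r-g$. Lemma A.2 and (4) give $|F|\le O_P(\mathcal E)(1+|s|^q)$ on $B_R$. Since $|hs|\le2R$ and $q\ge2p$,
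$$h^q(1+|s|^q)\le C\beta(1+s^{2p}).$$
Thus $|F|/\beta\le o_P(1)(1+s^{2p})$. We also have
$$\frac{d\pi_\vartheta}{d\pi_0}=\frac{e^{\vartheta F/\beta}}{\mathbb E_{\pi_0}e^{\vartheta F/\beta}}.$$
By the density bound following (2), this ratio tends to one in $L^2(\pi_0)$, in probability and uniformly in $\vartheta$. Hence $\mathcal D\to1$, and each moment of $s$ under $\pi_\vartheta$ is uniformly $O_P(1)$.

Differentiating along the path, as in [1], gives
$$T=-\frac1\beta\int_0^1{\rm Cov}_{\pi_\vartheta}(r^*-B_*,F)\,d\vartheta .$$
By (2), the covariance is $O_P(\beta\mathcal E)$. ∎

**Proof of Theorem 4.2.** By Lemma A.2,
$$\hat r-g=\eta Q(s,z),\qquad [Q]=AV+o_P(1).$$
The prediction error is therefore $O_P(\eta)=o_P(\beta)$.

Pass to a subsequence on which $A\to A_\infty$. The second assertion of Lemma A.2 gives $\iota^\top A_\infty\Gamma\iota=1$, so $A_\infty\iota\ne0$. The coefficient $X=\iota^\top[Q]$ of $s^q$ thus converges in law to a nondegenerate centered Gaussian. Set $\Omega=\{X>0\}$. Then $\mathbb P(\Omega)\to1/2$ and $1/|X|=O_P(1)$.

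Every other monomial of $Q$ has degree at most $q-1$ in $s$. Since $h^q\ll\eta$,
$$(h^q/\eta)\big(r^*+\vartheta(\hat r-r^*)\big)=\vartheta Xt^q+o_P(1)\tag{6}$$
uniformly on $B_R$ and in $\vartheta$.

On $\Omega$, Lemma A.3 shows that $\pi_\vartheta$ concentrates on $u\in\{-R,R\}$, uniformly for $\vartheta\ge1/2$. This proves the bound on $T$. For $G=\{|t|\ge1/2\}$, Cauchy–Schwarz gives
$$\|d\pi_\vartheta/d\pi_0\|_{L^2(\pi_0)}\ge\pi_\vartheta(G)/\sqrt{\pi_0(G)} .$$
Together with (3), this proves the bound on $\mathcal D$.

On $\Omega^c$, we have $Q\le-|X|s^q+O_P(1)(1+|s|^{q-1})$ on $B_R$, so $\sup_{B_R}Q\le O_P(1)$. By (1), the factor $e^{\eta Q/\beta}$ is at most $1+o_P(1)$ on $B_R$ and tends to one uniformly for bounded $s$. Dominated convergence and (2) show that $(B_*-r^*)/\beta$ has the same limiting mean under $\pi_1$ and $\pi_0$. Hence $T=o_P(\beta)$. ∎

**Proof of Proposition 4.3.** For part 1, use the notation of Appendix A with $h=1$, $m=0$ and $\eta=n^{-1/2}$. The conclusions of Lemma A.1 hold for the truncated Gaussian law, by the ordinary law of large numbers and central limit theorem. Lemma A.2 gives $\|\hat r-r^*\|_\infty=o_P(1)$. Lemma A.3 then gives $T\to0$.

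For part 2, put $s=(u-v)/h_0$ and $\eta_0=(nh_0)^{-1/2}$. The proof of Lemma A.1 applies because $nh_0\to\infty$. The limiting density is now proportional to $e^{-c|s|^k}$ on a line or half-line. The features span all polynomials of degree at most $q$, so
$$[\hat r-r^*]=\eta_0\hat\Gamma^{-1}V .$$
If $\eta_0\ll h_0^q$, then $\|\hat r-r^*\|_\infty=o_P(1)$ and $T\to0$. If $\eta_0\gg h_0^q$, then, as in (6),
$$(h_0^q/\eta_0)\,\hat r=X(u-v)^q+o_P(1),$$
where $X$ has a nondegenerate Gaussian limit. For either sign of $X$, the policy concentrates on $u\in\{v,-R,R\}$. All these points are strictly suboptimal. ∎

## C A link that defeats every ridge penalty

### C.1 Construction

Let $\mathcal P$ be the space of polynomials in $u$ of degree at most $q$. Define
$$K_N(u,v)=\frac1N\sum_j\sigma(u+b_j)\sigma(v+b_j),\qquad K_\infty(u,v)=\mathbb E_b[\sigma(u+b)\sigma(v+b)].$$
The translates of $\sigma$ span $\mathcal P$. Thus $K_\infty$, and almost surely $K_N$ for $N\ge q+1$, are reproducing kernels of inner products on $\mathcal P$. With exact features,
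$$\min\{|a|^2:r_a=f\}=N\|f\|_{K_N}^2.$$

Given such a kernel $K$ and a point $u^*$, apply Gram–Schmidt to $t^q,t^{q-1},\dots,1$. This gives an orthonormal basis
$$e_j=\kappa_jt^j+O(t^{j+1}),\qquad\kappa_j>0,\quad 0\le j\le q .$$
Let $\Pi_j$ be the orthogonal projection onto ${\rm span}(e_0,\dots,e_j)$. Its kernel consists of the multiples of $t^{j+1}$. Hence $\Pi_jf$ is the polynomial of minimum norm with the same Taylor coefficients as $f$ through order $j$.

For the constant function $1$ and $j<q$, write
$$\Pi_j1=1+d_j(u^*)\,t^{j+1}+O(t^{j+2}).$$

**Lemma C.1 (Nondegeneracy).** Each $d_j$ is a rational function, and $(-1)^jv^{j+1}d_j(v)$ has a positive limit as $|v|\to\infty$.

*Proof.* The minimum-norm problem is a linear system with entries polynomial in $v$, so $d_j$ is rational.

Let $f_v$ be $\Pi_j1$ computed at $u^*=v$, and put $Q_v(x)=f_v(vx)$. There is a unique $Q\in{\rm span}(x^{q-j},\dots,x^q)$ with $Q(x)=1+O((x-1)^{j+1})$. Indeed, a polynomial of degree at most $q$ divisible by both $x^{q-j}$ and $(x-1)^{j+1}$ is zero.

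The competitor $Q(u/v)$ has norm $O(|v|^{-(q-j)})$. By minimality and equivalence of norms, every coefficient of $f_v$ in powers of $u$ has this order. The coefficients of $Q_v$ below degree $q-j$ therefore tend to zero. The Taylor constraints at $x=1$ determine the remaining coefficients, so $Q_v\to Q$.

Counting zeros gives $Q'(x)=Cx^{q-j-1}(1-x)^j$. Since $Q(0)=0$ and $Q(1)=1$, we have $C>0$. Comparing coefficients of $(x-1)^{j+1}$ gives $v^{j+1}d_j(v)\to(-1)^jC/(j+1)$. ∎

Use $K=K_\infty$. Choose $u^*$ and a sign $\varsigma\in\{-1,1\}$ such that
$$d_j(u^*)\ne0\quad(j\le2p),\qquad \varsigma\,d_j(u^*)>0\quad(j<2p,\ j\text{ odd}).\tag{7}$$
By Lemma C.1, every sufficiently large $|u^*|$ works with $\varsigma=-1$. For $p=1$, all but finitely many $u^*$ work with $\varsigma={\rm sign}\,d_1(u^*)$.

Consider the closed cone
$$\mathcal M=\{f\in\mathcal P:\ f(u^*+t)\le f(u^*)\text{ for }|t|\le1\}.$$
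The polygonal path through $\varsigma\Pi_01,\dots,\varsigma\Pi_{2p}1$ avoids $\mathcal M$. To see this, note that each point on it has the form
$$\varsigma+\varsigma\,a\,d_j\,t^{j+1}+O(t^{j+2}),\qquad a\in(0,1],\quad j\le2p .$$
By (7), its first nonconstant term has odd degree or a positive coefficient. So $u^*$ is not a local maximizer.

Now define
$$g_0=\varsigma\Pi_{2p}1-\delta_1e_{2p}-M_1t^q,\qquad \sigma^*=g_0-m_0,\tag{8}$$
with $\delta_1>0$ small and then $M_1$ large. Since $t^q$ is a multiple of $e_q$,
$$\Pi_jg_0=\begin{cases}\varsigma\Pi_j1,&j<2p,\\ \varsigma\Pi_{2p}1-\delta_1e_{2p},&2p\le j<q.\end{cases}$$
By compactness, the path through these polynomials still avoids $\mathcal M$ when $\delta_1$ is small.

The polynomial $\varsigma\Pi_{2p}1-\delta_1e_{2p}-\varsigma$ begins with $-\delta_1\kappa_{2p}t^{2p}$. It is therefore negative on a punctured neighborhood of $t=0$, and at most $Ct^q$ elsewhere. For $M_1>C$, the link (8) has degree $q$, is bounded above, and has a unique maximum at $u^*$, of order $2p$.

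Since $\Pi_{2p}g_0\notin\mathcal M$, there is an interval of $t_1\in(-1,1)$ for which the functional
$$\ell(f)=f(u^*+t_1)-f(u^*)$$
is positive at $\Pi_{2p}g_0$. Choose $t_1$ in this interval, avoiding the finitely many values at which $\ell(e_j)=0$ for some $j\ge1$. We have obtained two properties.

- **(P1)** The polygonal path $\mathcal L$ through $\Pi_0g_0,\dots,\Pi_{q-1}g_0$ avoids $\mathcal M$.
- **(P2)** We have $\ell(\Pi_jg_0)>0$ for $2p\le j<q$, and $\ell(e_j)\ne0$ for $j\ge1$.

For fixed $g_0$ and $\ell$, both properties are open conditions on $K$. By the law of large numbers, they hold for $K_N$ with probability tending to one. Almost surely, we also have $\sigma'(u^*+b_j)\ne0$ for every $j$. Fix such biases, and from now on use $K=K_N$.

### C.2 Two deterministic lemmas

**Lemma C.2 (Loss at every scale).** Let $\mathcal K\subset\mathcal P\setminus\mathcal M$ be compact. There are $c,\delta>0$ with the following property. If a positive multiple of $r$ lies within $\delta$ of $\mathcal K$ in $\|\cdot\|_\infty$, then the policy of $r$ at any temperature has true value at most $B_*-c$.

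*Proof.* For $f\notin\mathcal M$, choose disjoint open intervals $I_0\ni u^*$ and $I_1$ in $(-R,R)$ with $\inf_{I_1}f>\sup_{I_0}f$. This strict ordering survives small uniform perturbations and positive scaling. The resulting policy $\pi$ satisfies
$$\frac{\pi(u\in I_0)}{\pi(u\in I_1)}\le\frac{\pi_{\rm ref}(B_R\cap\{u\in I_0\})}{\pi_{\rm ref}(B_R\cap\{u\in I_1\})}.$$
It therefore puts a constant mass outside $I_0$, where $r^*$ is bounded away from $B_*$. A finite cover of $\mathcal K$ makes the constants uniform. ∎

**Lemma C.3 (The ridge path).** Let all $w_j=\theta^*$. Suppose that $\hat\Gamma\to\Gamma$ and $V\to V_\infty$ along a deterministic sequence. Put $\rho'=N\rho$ and $c_j=\langle g_0,e_j\rangle_K$. Then, uniformly in $\rho\ge0$,
$$\frac{\Lambda_0+\rho'}{\Lambda_0}\,\hat r=\tilde f+o(\|\tilde f\|_K),\qquad 
\tilde f=\sum_{j=0}^q(\chi_jc_j+\xi_jZ_j)\,e_j,\tag{9}$$
where
$$\chi_j=\frac{\Lambda_j(\Lambda_0+\rho')}{\Lambda_0(\Lambda_j+\rho')},\qquad \xi_j=\frac{\chi_j\,\eta}{\sqrt{\Lambda_j}}.$$
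Here $\Lambda_j$ and $Z$ do not depend on $\rho$. The ratios $\Lambda_j/h^{2j}$ have positive limits, and $Z\to Z^\infty$, an invertible linear image of $V_\infty$. These limits and this linear map depend only on $\Gamma$, $K$ and $u^*$.

Moreover, if $\rho'\gg h^{2q}$, then the distance from $\sum_j\chi_jc_je_j$ to $\mathcal L$ tends to zero.

*Proof.* Let $D={\rm diag}(1,h,\dots,h^q)$. We have $[e_j]/h^j\to\kappa_j[s^j]$. In the basis $(e_j)$, the Gram matrix in (5) is therefore $G=D\Gamma'D$ and the noise vector is $\eta DV'$, where
$$\Gamma'\to{\rm diag}(\kappa)\,\Gamma\,{\rm diag}(\kappa),\qquad V'\to{\rm diag}(\kappa)V_\infty .$$

Write $G=U\Lambda U^\top$ with $U$ orthogonal and $\Lambda_0\ge\dots\ge\Lambda_q$. Since $cD^2\preceq G\preceq CD^2$, we have $\Lambda_j\asymp h^{2j}$. The matrix $H=\Lambda^{-1/2}U^\top D$ satisfies $H\Gamma'H^\top=I$, so $H$ and $H^{-1}$ are bounded. Their entries are
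$$H_{jk}=U_{kj}h^k/\sqrt{\Lambda_j},\qquad (H^{-1})_{kj}=U_{kj}\sqrt{\Lambda_j}/h^k .$$
It follows that $|U_{kj}|\le Ch^{|j-k|}$. After choosing signs, $U\to I$.

Every limit point of $H$ is now lower triangular with positive diagonal. By uniqueness of the Cholesky factorization, $H$ converges to the inverse Cholesky factor of $\lim\Gamma'$. This proves the assertions about $\Lambda_j$ and $Z:=HV'$.

Let $c'$ be the coordinate vector of $g$, so that $c'\to(c_j)_j$. The coordinates of $\hat r$ are
$$(G+\rho'I)^{-1}(Gc'+\eta DV')=U\,{\rm diag}\Big(\frac{\Lambda_j}{\Lambda_j+\rho'}\Big)\big(U^\top c'+\eta\Lambda^{-1/2}Z\big).$$
By (P1), $c_0\ne0$. Since $\chi_0=1$ and $\xi_0\to0$, the norm of $\tilde f$ is bounded below. Using $U\to I$ and $0<\chi_j\le1$ now gives (9).

Finally, $\chi_j$ is nonincreasing in $j$, and $1-\chi_j\le\rho'/(\Lambda_j+\rho')$. Hence
$$\chi_{j+1}(1-\chi_j)\le(\Lambda_{j+1}/\Lambda_j)\,\chi_j\le Ch^2 .$$
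Every limit point of $(\chi_j)_j$ thus has the form $(1,\dots,1,a,0,\dots,0)$ with $a\in[0,1]$. If $\rho'\gg h^{2q}$, its last entry is zero, so it represents a point of $\mathcal L$. ∎

### C.3 Proof of Theorem 5.1(a)

By (5), the whole ridge path is a function of $(\hat\Gamma,V)$. By Lemma A.1 and Skorokhod representation, we may assume that this pair converges almost surely. Lemma C.3 then applies, and $Z^\infty$ is a nondegenerate centered Gaussian vector.

Any sequence of penalties has a subsequence in one of the following two cases.

*Case 1: $\rho'\ge ch^{4p}$ for some $c>0$.* For every $j$,
$$\xi_j\le\eta\Big(\frac{\sqrt{\Lambda_j}}{\Lambda_j+\rho'}+\frac{\sqrt{\Lambda_j}}{\Lambda_0}\Big)\le C\eta\big(1+1/\sqrt{\rho'}\big)\to0,$$
by (1). Also $\rho'\gg h^{2q}$, because $q>2p$. Thus $\tilde f$ approaches $\mathcal L$.

*Case 2: $\rho'\ll h^{4p}$.* For $j\le2p$, we have $\chi_j\to1$ and, by (1), $\xi_j\to0$. Summation by parts shows that $\sum_{j<q}\chi_jc_je_j$ is within $o(1)$ of a convex combination $f^\flat$ of $\Pi_{2p}g_0,\dots,\Pi_{q-1}g_0$. Since $\eta\gg h^q$, we also have $\chi_qc_q=o(\xi_q)$. With $\xi=(\xi_j)_{j>2p}$, this gives
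$$\tilde f=f^\flat+\sum_{j>2p}\xi_jZ_j^\infty e_j+o(1+|\xi|).\tag{10}$$
The polynomial $f^\flat$ is bounded. By (P2), $\ell(f^\flat)$ is bounded below by a positive constant.

*All penalties at once.* Consider the event
$$1\le Z_j^\infty\,{\rm sign}\,\ell(e_j)\le2\qquad\text{for all }j>2p,$$
which has positive probability. On this event, (10) gives
$$\ell(\tilde f)\ge c_1(1+|\xi|),\qquad\|\tilde f\|_K\le C_1(1+|\xi|)\tag{11}$$
for small $\beta$, with deterministic constants $c_1,C_1>0$. In both cases, a positive multiple of $\hat r$ therefore approaches the compact set
$$\mathcal K=\mathcal L\cup\{f:\|f\|_K=1,\ \ell(f)\ge c_1/C_1\}.$$
This set avoids $\mathcal M$, by (P1) and because $\ell\le0$ on $\mathcal M$.

The argument is pathwise and applies to every sequence of penalties. So, on the event, the conclusion of Lemma C.2 holds for all $\lambda$ once $\beta$ is small. Since $\mathbb E_{\pi_0}r^*\to B_*$, Fatou's lemma proves the second assertion of (a).

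*Deterministic penalties.* In Case 1, Lemma C.2 gives a constant loss with probability tending to one. In Case 2, each $\xi_j$ is a deterministic quantity times $1+o(1)$. Along a further subsequence, $\xi/|\xi|$ tends to a deterministic unit vector $\xi^\circ$. The variable
$$Y=\sum_{j>2p}\xi_j^\circ\,\ell(e_j)\,Z_j^\infty$$
is a centered Gaussian. By (P2), its variance is bounded below uniformly in $\xi^\circ$. For a small fixed $\delta$, the event $\{Y\ge\delta,\ |Z^\infty|\le1/\delta\}$ thus has probability at least $0.49$. On it, (10) again gives (11), with constants depending on $\delta$. Lemma C.2 finishes the proof. ∎

This proof uses the features only through $K$ and $\rho'$. It is unchanged if $K$ varies and converges to a kernel satisfying (P1) and (P2). In particular, it allows $N\to\infty$ at any rate.

### C.4 Proof of Theorem 5.1(b)

Choose orthonormal vectors $v_1,\dots,v_N$ perpendicular to $\theta^*$. Set
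$$\delta=\sqrt\varepsilon\,\min_j|\sigma'(u^*+b_j)|,\qquad 
\delta_j=\frac{\delta}{\sigma'(u^*+b_j)},\qquad 
w_j=\sqrt{1-\delta_j^2}\,\theta^*+\delta_jv_j .$$
Then $\langle w_j,\theta^*\rangle\ge1-\varepsilon$. Put $z_j=\langle v_j,x\rangle$ and $f_a=N^{-1}\sum_ja_j\sigma(u+b_j)$. If $\varepsilon=0$, omit all terms involving $z$ below. Taylor expansion gives
$$\big\|r_a-f_a-(\delta/N)\langle a,z\rangle\big\|_h\le C\delta(h+\delta)|a|.\tag{12}$$

Under $\mu$, the vector $z$ is centered, rotation invariant and independent of $s$. Therefore
$$\mathbb E_\mu\big(f_a-g+(\delta/N)\langle a,z\rangle\big)^2+\rho|a|^2
=\mathbb E_\mu(f_a-g)^2+\omega^2|a|^2=:J_0(a),$$
where
$$\omega^2=\rho+\delta^2N^{-2}\,\mathbb E_\mu z_1^2\asymp\rho+\varepsilon .$$
Thus feature error acts as an additional ridge penalty. By (5), (12), Lemma A.1 and $\eta\ll\omega$, uniformly in $a$,
$$|J(a)-J_0(a)|\le o_P(1)J_0(a)+O_P(\eta)\sqrt{J_0(a)}\le o_P(1)\big(J_0(a)+\omega^2\big).\tag{13}$$

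Suppose first that $\omega$ is bounded, and let $a^\circ$ minimize $J_0$. A bounded comparator with $f_a=g$ shows that $J_0(a^\circ)=O(\omega^2)$. Then (13) gives $J_0(\hat a)-J_0(a^\circ)=o_P(\omega^2)$. Since
$$J_0(a)-J_0(a^\circ)\ge\omega^2|a-a^\circ|^2,$$
we obtain $|\hat a-a^\circ|=o_P(1)$. As $|a^\circ|=O(1)$, it follows that $\|\hat r-f_{a^\circ}\|_\infty=o_P(1)$.

The polynomial $f_{a^\circ}$ is the exact-feature fit with limiting Gram matrix, $V=0$ and penalty $\omega^2\gg h^{2q}$. By Lemma C.3, a multiple of it, with multiplier between $1$ and a constant, approaches $\mathcal L$. Lemma C.2 applies.

Suppose next that $\omega\to\infty$, so that $\rho\to\infty$. The normal equations are
$$\rho\hat a=\Phi^\top(\hat\Gamma[g-\hat r]+\eta V),$$
and they give $\hat a=O_P(1/\rho)$. In $\|\cdot\|_h$, the features and $g$ converge to the constants $\sigma(u^*+b_j)$ and $g_0(u^*)$. Hence $\rho\hat a_j\to g_0(u^*)\sigma(u^*+b_j)/N$ in probability, and
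$$N\rho\,\hat r\to g_0(u^*)K(u^*,\cdot)=\kappa_0^2\,\Pi_0g_0$$
uniformly on $B_R$. Lemma C.2 applies again.

Every subsequence has a further subsequence of one of these two kinds, which proves (b). The assertion about other deployment temperatures follows in both parts because Lemma C.2 holds at every temperature. ∎

## D The prescribed penalty

**Proof of Corollary 5.2.** The penalties in [1, Theorems 5.3 and 5.4], at a fixed confidence level, have the following orders. The estimates for $\mathbb EW$ come from the proof of Lemma A.1.
$$\begin{aligned}
\text{label weighting:}\quad&\lambda\asymp e^{(B_*+\tau)/\beta}\sqrt{h\beta/n},&\mathbb EW&\asymp h\beta\,e^{(B_*+\tau)/\beta};\\
\text{exact proxy:}\quad&\lambda\asymp e^{B_*/\beta}\sqrt{h/n},&\mathbb EW&\asymp h\,e^{B_*/\beta}.
\end{aligned}$$
Thus $\rho\asymp(nh\beta)^{-1/2}$ and $\rho\asymp(nh)^{-1/2}$, respectively. By (1), $\eta^2\ll\rho\ll1$ in both cases. Moreover,
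$$\rho/h^{2q}\asymp(n\beta^{\gamma})^{-1/2}.$$

Part 1 now follows from Theorem 4.1, since $h^q\le\beta$. The bound on $T$ in part 2 is Theorem 5.1(b) with $\varepsilon=0$, a case that places no condition on $d$.

It remains to bound $\mathcal D$. Section C.4, with $\rho\to0$, shows that $\hat r$ itself approaches $\mathcal L$ in probability. For a small fixed $\delta>0$, Lemma C.2 therefore applies to $r^*+\vartheta(\hat r-r^*)$ for all $\vartheta\in[1-\delta,1]$, with probability tending to one. Since $\sigma^*$ is bounded and continuous on $[-R,R]$, a constant loss implies $\pi_\vartheta(|t|\ge c')\ge c'$ for some $c'>0$. Cauchy–Schwarz and (3), as in the proof of Theorem 4.2, give $\mathcal D\ge e^{c/\beta}$. ∎
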